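\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{shapes}

\newtheorem{mydef}{Definition}
\newtheorem{myprop}[mydef]{Proposition}
\newtheorem{mylem}[mydef]{Lemma}
\newtheorem{mythm}[mydef]{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\coal}[1]{\langle\!\langle #1 \rangle\!\rangle}
\newcommand{\safe}{\coal{\{1,2\}}\mathbf{G}\neg p}
\newcommand{\ostart}{\mathsf{start}}
\newcommand{\owait}{\mathsf{wait}}
\newcommand{\ogo}{\mathsf{go}}

\title{A short undecidability proof for alternating-time temporal logic\\
with incomplete information and finite-memory strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vester showed that model-checking $ATL$ and $ATL^*$ with finite-memory
strategies is undecidable in incomplete information games with $n \ge 3$
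players, already for the formula $\safe$. We give a short and complete proof
of this theorem. Two players are made to announce the iterates of a Collatz
map digit by digit. The three modules that check Turing machine configurations
in the earlier argument are then replaced by one transition rule,
multiplication with carry, and finite memory suffices to win exactly when the
iterates are bounded. The only result we assume is the undecidability of
halting for two-counter machines.
\end{abstract}

\section{Introduction}

In the alternating-time temporal logics $ATL$ and $ATL^*$ \cite{AHK02} one can
state that a coalition of players is able to enforce a temporal property. With
incomplete information, model-checking is decidable if strategies are
memoryless \cite{Sch04} and undecidable if they have perfect recall
\cite{DT11}. Vester \cite{Ves13} studied the cases in between. He showed that
a given bound on the memory keeps the problem decidable, whereas it is
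undecidable for three or more players when any finite amount of memory is
allowed. This undecidability theorem is our subject.

The argument in \cite{Ves13} is a sketch based on a technique of Berwanger and
Kaiser \cite{BK10}. Two players must each write down a configuration of a
Turing machine on receiving a private signal, and an opponent chooses when the
signals arrive. Three modules test that the first configuration is the initial
one, that simultaneous answers agree, and that answers one round apart are
successive configurations. The last module has to deal with head movements and
a growing tape, and its construction is omitted. The same plan is sketched for
a probabilistic model in \cite{HKV16}.

We keep the timing of the signals and the final count of memory states, but we
let the players announce numbers. One step of the computation is a map
$Bq+r \mapsto a_rq+b_r$, and numbers are written in base $B$ with the lowest
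digit first. The digit that the first player writes during the one-round delay
is then exactly the residue $r$ that selects the coefficients. After it, what
remains to be tested is an equation $y=ax+c$. The tests for the initial value
and for agreement are equations of the same form, with $a=0$ and with
$(a,c)=(1,0)$. So the three modules become entry points to a single
one-line transition rule. There is no syntax of configurations to enforce, no
end marker and no case distinction on machine instructions inside the game.
The memory of the winning strategy is a single number.

The ingredients have the following origins. Forcing a computation by privately
timed signals goes back to Pnueli and Rosner \cite{PR90}, and the
undecidability of team games with incomplete information to Peterson and Reif
\cite{PR79}. Schewe \cite{Sch14} and Chatterjee et al.\ \cite{CHOP13} obtain
undecidability of distributed synthesis for very restricted specifications.
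The simulation of counter machines by Collatz maps is due to Conway
\cite{Con72}; we prove the variant that we need. Checking a piecewise affine
map by passing carries along two adjacent rows is familiar from Kari's work on
tilings \cite{Kar08}. For related problems in which memory is not restricted,
there are also reductions through domino systems \cite{BB15}, from the word
problem for Thue systems \cite{Yin26}, and from counter machines, again with
the help of carries \cite{BBF26}. Our contribution is the game that combines
the timed signals with Conway's maps, which is small enough to be written out
and verified in full.

\section{Concurrent games and finite-memory strategies}

We use the framework of \cite{Ves13} and recall the part that is needed.
Throughout, $\N=\{0,1,2,\dots\}$.

\begin{mydef}
A concurrent game model with incomplete information (iCGM) has players
$1,\dots,n$ and a finite set of states labelled with propositions. In each
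state, each player has a finite non-empty set of legal actions, and a
transition function maps the state and one legal action per player to the next
state. For each player the states are partitioned into observation sets, and
his legal actions are the same in all states of an observation set.
\end{mydef}

A (perfect recall) strategy of a player chooses a legal action as a function
of the sequence of observation sets he has seen, including the current one. It
is a \emph{finite-memory strategy} if it is computed by a deterministic
transducer with finitely many memory states. In every round the transducer
determines both the action and its next memory state from its current memory
state and the current observation set.

We write $\M,s \models_{iF} \safe$ if players 1 and 2 have finite-memory
strategies under which no play visits a state labelled $p$, whatever the other
players do. The plays considered are those that start in a state which player
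1 or player 2 cannot distinguish from $s$. The relation $\models_{iR}$ is
defined in the same way with perfect recall strategies. In our games the
initial state is an observation set by itself, so only plays from that state
matter.

\section{Collatz maps}

\begin{mydef}
A Collatz map is a function $g:\N\to\N$ given by a base $B\ge 2$ and
coefficients $a_r,b_r\in\N$ for $0\le r<B$, such that
\[
  g(Bq+r)=a_rq+b_r \qquad\text{for all } q\in\N \text{ and } 0\le r<B.
\]
The orbit of $z_0\in\N$ is the sequence $z_0,z_1,\dots$ with $z_{t+1}=g(z_t)$.
\end{mydef}

A two-counter machine is a list of instructions numbered $0,\dots,L-1$. Each
has one of the forms ``increment a given counter and go to $j$'', ``if a given
counter is positive, decrement it and go to $j$, otherwise go to $j'$'' and
``halt''. It is undecidable whether such a machine halts when started at
instruction $0$ with both counters zero \cite[Chapter~14]{Min67}. The next
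proposition uses Conway's encoding, with one more prime that counts steps.

\begin{myprop}\label{prop:collatz}
From a two-counter machine one can compute a Collatz map $g$ and a number
$z_0$ whose orbit is bounded if and only if the machine halts.
\end{myprop}

\begin{proof}
Associate the primes $2$ and $3$ with the two counters. For $v\in\N$ and
$0\le i<L$ let $g(Lv+i)=Lfv+i'$, where, with $u$ the prime of the counter used
by instruction $i$,
\[
(f,i')=\begin{cases}
(5u,\,j)   & \text{if $i$ is an increment,}\\
(5/u,\,j)  & \text{if $i$ is a conditional decrement and } u\mid v,\\
(5,\,j')   & \text{if $i$ is a conditional decrement and } u\nmid v,\\
(1,\,i)    & \text{if $i$ is ``halt''.}
\end{cases}
\]
Put $B=6L$. Adding $Bq$ to the argument adds $6q$ to $v$ and leaves $i$, $f$
and $i'$ unchanged. Hence $g(Bq+r)=(Bf)q+g(r)$, with $f$ determined by $r$.
Since $Bf\in\N$, this is a Collatz map.

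Let $z_0=L$. By induction, if the machine is at instruction $i$ with counter
values $c_1,c_2$ after $t$ steps, then $z_t=L\cdot 2^{c_1}3^{c_2}5^t+i$. So
the orbit is eventually constant if the machine halts, and $z_t\ge 5^t$ for
all $t$ if it does not.
\end{proof}

\section{Model-checking}

In this section we prove the theorem of \cite[Section~6.3]{Ves13}, in the
following form.

\begin{mythm}\label{thm:main}
Let $n\ge 3$. Given an iCGM $\M$ with $n$ players and a state $s_0$, it is
undecidable whether $\M,s_0\models_{iF}\safe$, even if players 1 and 2 have
only three observation sets each. In particular, model-checking $ATL$ and
$ATL^*$ with $iF$ semantics is undecidable for $n$ players.
\end{mythm}

The plan is to turn a Collatz map $g$ and a number $z_0$ into a three-player
game in which a player who has waited $t$ rounds must announce $z_t$.

\subsection{The game}

Let $K$ be the maximum of $1$, $z_0$ and all the coefficients $a_r,b_r$. The
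iCGM $\M_{g,z_0}$ has the states $s_0$, $w$, $\ell$, $\bot$ and $[a,c]$ for
$0\le a,c\le K$. The proposition $p$ holds only in $\bot$.

In every state, player 1 plays a digit $d$ and player 2 plays a digit $e$,
both from $\{0,\dots,B-1\}$. Player 3 has complete information. He chooses the
successor in $s_0$ and in $w$, and has a single action elsewhere. The
transitions, and the observation sets $\ostart$, $\owait$ and $\ogo$ of players
1 and 2, are as follows (see also Figure~\ref{fig:game}).

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|c|c}
State & Successor & Player 1 sees & Player 2 sees\\ \hline
$s_0$   & $w$, $\ell$, $[1,0]$ or $[0,z_0]$ & $\ostart$ & $\ostart$\\
$w$     & $w$, $\ell$ or $[1,0]$            & $\owait$  & $\owait$\\
$\ell$  & $[a_d,b_d]$                       & $\ogo$    & $\owait$\\
$[a,c]$ & $[a,\lfloor (ad+c)/B\rfloor]$ if $e=(ad+c)\bmod B$, else $\bot$
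                                            & $\ogo$    & $\ogo$\\
$\bot$  & $\bot$                            & $\ogo$    & $\ogo$
\end{tabular}
\end{center}

The new carry is at most $K$, because $ad+c\le K(B-1)+K=KB$. This completes
the construction.

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[st/.style={ellipse,draw,inner sep=2pt,minimum size=25pt}]
\node[st] (s)    at (0,0)     {$s_0$};
\node[st] (w)    at (2.5,0)   {$w$};
\node[st] (l)    at (5,-1.4)  {$\ell$};
\node[st] (init) at (-2.6,0)  {$[0,z_0]$};
\node[st] (copy) at (5,1.4)   {$[1,0]$};
\node[st] (step) at (8,-1.4)  {$[a_d,b_d]$};
\path[->] (s) edge (init)
          (s) edge (w)
          (s) edge[bend left=15] (copy)
          (s) edge[bend right=15] (l)
          (w) edge[loop right] (w)
          (w) edge (copy)
          (w) edge (l)
          (l) edge node[above] {$d$} (step);
\end{tikzpicture}
\end{center}
\caption{The three ways of reaching a state $[a,c]$ in $\M_{g,z_0}$. Player 3
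chooses among the unlabelled edges.}
\label{fig:game}
\end{figure}

\subsection{Winning strategies}

We identify a natural number with its infinite sequence of base-$B$ digits,
lowest digit first and padded with zeros. The rule for $[a,c]$ is ordinary
multiplication by $a$ with carry $c$.

\begin{mylem}\label{lem:carry}
Suppose that from the state $[a,c]$ onwards player 1 plays the digits of
$x\in\N$. Then the play avoids $\bot$ if and only if player 2 plays the digits
of $ax+c$.
\end{mylem}

\begin{proof}
Write $x=Bx'+d$ and $ad+c=Bc'+e$ with digits $d$ and $e$. Then
\[
  ax+c=B(ax'+c')+e.
\]
So $e$, the only digit with which player 2 avoids $\bot$ in this round, is the
lowest digit of $ax+c$. If he plays it, the new state is $[a,c']$, player 1
goes on with the digits of $x'$, and the remaining digits of $ax+c$ are those
of $ax'+c'$. The claim follows by induction on the rounds.
\end{proof}

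In a play from $s_0$, each of players 1 and 2 observes either
$\ostart\,\owait^\omega$ or $\ostart\,\owait^t\,\ogo^\omega$ for some
$t\in\N$. Given strategies for the two players, let $x_t$ and $y_t$ be the
infinite sequences of digits that players 1 and 2, respectively, play in the
$\ogo$ rounds of $\ostart\,\owait^t\,\ogo^\omega$. We call the pair of
strategies \emph{winning} if all its plays from $s_0$ avoid $\bot$.

\begin{mylem}\label{lem:win}
A pair of strategies is winning if and only if $x_t=y_t=z_t$ for all $t\in\N$.
\end{mylem}

\begin{proof}
The play $s_0w^\omega$ avoids $\bot$. Player 3 has three other kinds of
choice.
\begin{enumerate}
\item The play begins with $s_0\,[0,z_0]$. From $[0,z_0]$ on, player 2 plays
$y_0$, and the digits of player 1 have no effect since $a=0$. By
Lemma~\ref{lem:carry}, $\bot$ is avoided if and only if $y_0=z_0$.

\item The play begins with $s_0\,w^t\,[1,0]$ for some $t\in\N$. From $[1,0]$
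on, the players play $x_t$ and $y_t$. This state loops if $d=e$ and leads to
$\bot$ otherwise, so $\bot$ is avoided if and only if $x_t=y_t$.

\item The play begins with $s_0\,w^t\,\ell$ for some $t\in\N$. Player 1 starts
playing $x_t$ in $\ell$, and player 2 starts playing $y_{t+1}$ one round
later. Suppose that $x_t$ is a natural number $Bq+r$ with $0\le r<B$. Then
player 1 plays $r$ in $\ell$ and the digits of $q$ from $[a_r,b_r]$ on. By
Lemma~\ref{lem:carry}, $\bot$ is avoided if and only if
$y_{t+1}=a_rq+b_r=g(x_t)$.
\end{enumerate}
If $x_t=y_t=z_t$ for all $t$, then $\bot$ is avoided in all three cases.
Conversely, let the pair be winning. Case 1 gives $y_0=z_0$. If $y_t=z_t$,
then case 2 gives $x_t=z_t$, and case 3 gives $y_{t+1}=g(z_t)=z_{t+1}$.
\end{proof}

\subsection{Undecidability of finite-memory semantics}

\begin{myprop}\label{prop:memory}
$\M_{g,z_0},s_0\models_{iF}\safe$ if and only if the orbit of $z_0$ is
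bounded.
\end{myprop}

\begin{proof}
$(\Rightarrow)$ Take a winning pair in which player 1 has $k$ memory states.
The sequence $x_t$ is determined by his memory state after reading
$\ostart\,\owait^t$, so it takes at most $k$ values as $t$ varies. By
Lemma~\ref{lem:win}, so does $z_t$.

$(\Leftarrow)$ Suppose that $z_t\le N$ for all $t$. Both players use the
transducer with memory $m\in\{0,\dots,N\}$, initially $z_0$, that acts as
follows.
\begin{itemize}
\item On $\ostart$ it plays $0$ and keeps $m$.
\item On $\owait$ it plays $0$ and replaces $m$ by $\min(g(m),N)$.
\item On $\ogo$ it plays $m\bmod B$ and replaces $m$ by $\lfloor m/B\rfloor$.
\end{itemize}
After $\ostart\,\owait^t$ the memory is $z_t$. Hence $x_t=y_t=z_t$, and the
pair is winning by Lemma~\ref{lem:win}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a two-counter machine, compute $g$ and $z_0$ by
Proposition~\ref{prop:collatz} and construct $\M_{g,z_0}$. By
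Proposition~\ref{prop:memory}, the machine halts if and only if
$\M_{g,z_0},s_0\models_{iF}\safe$. For $n>3$, add players who have a single
action. The formula belongs to $ATL$ and therefore also to $ATL^*$.
\end{proof}

\subsection{Perfect recall}

Two further known results can be read off from Lemma~\ref{lem:win}. Neither is
needed for Theorem~\ref{thm:main}.

First, infinite memory can be necessary \cite{BK10,Ves13}. With perfect recall
the players can always answer $z_t$ after waiting $t$ rounds, so
$\M_{g,z_0},s_0\models_{iR}\safe$ for every $g$ and $z_0$. Take $z_0=0$ and
$g(z)=z+1$, that is, $B=2$, $a_0=a_1=2$, $b_0=1$ and $b_1=2$. This gives a game
with 13 states in which the formula holds with $iR$ semantics and, by
Proposition~\ref{prop:memory}, fails with $iF$ semantics.

Second, model-checking $\safe$ with $iR$ semantics is undecidable for three
players \cite{DT11}. Take $g$ and $z_0$ from the proof of
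Proposition~\ref{prop:collatz}, and redirect the transition from $\ell$ to
$\bot$ whenever $d\bmod L$ is the number of a ``halt'' instruction. A pair of
strategies wins the new game exactly when it wins the old one and never uses a
redirected transition. A pair that wins the old game plays $d=z_t\bmod B$
after $s_0\,w^t\,\ell$. As $L$ divides $B$, the number $d\bmod L$ is then the
instruction reached after $t$ steps. So the new game can be won with perfect
recall if and only if the machine does not halt.

\section{Concluding Remarks}

We have reproved that model-checking $ATL$ and $ATL^*$ with finite-memory
strategies is undecidable in incomplete information games with at least three
players, with the same formula and the same number of observation sets as in
\cite{Ves13}. The simplification comes from representing configurations by
numbers, which turns every consistency test into an instance of $y=ax+c$ and
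turns finite memory into boundedness of an orbit. As in \cite{Ves13}, the
number of actions grows with the simulated machine. The complexity results for
bounded memory and for complete information in that paper are independent of
the undecidability theorem, and we have not revisited them.

\end{document}
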